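# Stochastic Patrolling on a State Budget: A Threshold at $2n$ for Reversible Chains with Near-Uniform Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain (MC) patrol on $n$ nodes can be made faster by lifting, which adds virtual states while keeping the edge frequencies. We determine how many states this takes when the chain is reversible and every stationary probability is $\Omega(1/n)$. A total of $(2+\varepsilon)n$ states always brings the lifted Kemeny constant within a factor $(\varepsilon^{-1}\log n)^{O(1)}$ of the optimum over liftings of any size. Such a lifting can be computed in randomized polynomial time. The constant $2$ is sharp: we construct chains on which $2n$ states, however they are assigned, lose a factor $\Omega(n^{1/6})$. With $bn$ states, for any fixed rational $1<b<2$, the optimum is NP-hard to approximate within $n^{1/2-\nu}$ for any fixed $\nu\in(0,1/2)$.

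## I. Introduction

We study how much memory a stochastic patroller needs. John, Díaz-García, Marden and Bullo [1] recently proposed replacing an MC patrol by a lifting, in which several virtual states lie over each node. They measure performance by the mean time to reach a random target, the *lifted Kemeny constant*. They prove that its optimum lies between a conductance bound and the Kemeny constant of the original chain.

Neither bound depends on the number of virtual states. The experiments in [1] show diminishing returns as this number grows and settle on a budget of $3n$. The best assignment of states to nodes is left open. We ask how much a larger budget or a better assignment could gain. The next example shows the difficulty.

### A. Running Example: Tower Environment

On a corridor with $n$ nodes, remembering the direction of travel takes $2n-2$ states and lowers the capture time from quadratic to linear [1]. One might hope that two states per node always suffice.

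Fix an integer $k\ge2$. The *tower* has $4k$ identical floors. Each floor has a hub from which $k^2$ corridors of $k^3$ nodes extend. A floor thus has $M=k^5$ corridor nodes, and $n=4k(M+1)$. A *stair* joins each corridor node to its counterpart on each adjacent floor. Corridor edges, including those at hubs, carry ergodic flow $a=1/(nk^2)$ in each direction. Stairs carry $a/M$. Self-loops make the stationary distribution uniform.

The patroller now has two directions to remember, one along its corridor and one between floors. The first uses both states of almost every corridor node, so motion between floors remains diffusive. A small reserve of further states removes the obstacle, as Table I shows.

**Table I. Results for the Tower Environment**

| Number of states | $(2+1/k)n$ | $(2+\varepsilon)n$ | Unlimited |
|---|---|---|---|
| Best lifted Kemeny constant | $\ge k/(2304a)$ | $\le(\varepsilon^{-1}\log n)^{O(1)}/a$ | $\le 2/a$ |

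### B. Related Work

The Kemeny constant was introduced as a patrol metric in [2], and its lifted version in [1], which is the closest work to ours. It has been computed for lifted paths [3] and studied for non-backtracking walks, which use one state per directed edge [4].

Lifting was developed to reduce mixing times [5]–[7]. Jung, Shah and Shin [8] studied the size of such liftings. For a chain with $m$ edges and conductance $\Phi$, they obtain near-optimal mixing with about $m/\Phi$ transitions. A mixing bound controls the Kemeny constant only up to a factor of the number of states. A patrol must move efficiently at every scale simultaneously, and the scales compete for states.

We use vertex sparsifiers [9], [10], low-stretch spanning trees [11] and heavy-path decomposition [12]. The splitting argument in Section II-C is standard; see [13]. Our sampling rounds are modeled on those of Karger, Klein and Tarjan [14], although we sample vertices, as in [15].

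### C. Contributions

For reversible chains with $\pi_{\min}=\Omega(1/n)$, we show that $(2+\varepsilon)n$ states give a near-optimal lifted Kemeny constant. On these chains, unlimited memory therefore gains at most a polylogarithmic factor over a well-assigned budget of $3n$. For the capture time of the worst node, no condition on $\pi$ is needed. The tower shows that $2n$ states do not suffice and that the loss must grow polynomially in $1/\varepsilon$. Below the threshold, we show that the assignment problem is hard to approximate.

## II. Lifted Markov Chains

### A. State Budgets

Let $P$ be an irreducible MC on $n\ge2$ nodes, with stationary distribution $\pi$ and ergodic flow $Q=(\pi_up_{uv})$. It is *reversible* if $Q$ is symmetric.

A *lifting* $P^{\rm lift}$ is a finite irreducible MC whose states each lie over a node. Its ergodic flow $\hat q$, summed over the states over $u$ and over $v$, must equal $q_{uv}$. Any strongly connected circulation with this projection defines a lifting. We write $\hat\pi$ for its stationary distribution.

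Let $t_j$ be the expected first positive time at which the stationary lifted chain is over node $j$. The lifted Kemeny constant is
$$\mathcal K^{\rm lift}(P^{\rm lift})=\sum_j\pi_jt_j .$$
It is at most the ordinary Kemeny constant $\mathcal K(P^{\rm lift})$, which treats every virtual state as a separate target [1].

Let $\mathcal K_N(P)$ be the infimum of $\mathcal K^{\rm lift}$ over liftings with at most $N$ states, assigned to nodes in any way. Let $\mathcal K_\infty(P)$ be the infimum over all liftings.

### B. Capacities

Let $X,Y$ be disjoint sets of states of an irreducible chain. A *passage* is a piece of trajectory from $X$ to $Y$ with no intermediate visit to $X\cup Y$. The *capacity* $\operatorname{cap}(X,Y)$ is the long-run number of passages per step, and it is symmetric in $X$ and $Y$. The commute time $\rho(x,y)=1/\operatorname{cap}(x,y)$, with $\rho(x,x)=0$, is a metric. These facts do not require reversibility [16], [17]. For any state $r$,
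$$\mathcal K(P^{\rm lift})=1+\tfrac12\sum_{x,y}\hat\pi_x\hat\pi_y\rho(x,y)\le1+\sum_x\hat\pi_x\rho(r,x).\tag{1}$$

Put $\Delta g(x)=\sum_y\hat q_{xy}(g(y)-g(x))$. Conservation of flow gives, for every set $A$,
$$\sum_{x\in A}\Delta g(x)=\sum_{x\in A,\;y\notin A}\big[\hat q_{xy}g(y)-\hat q_{yx}g(x)\big].\tag{2}$$

The *potential* $h(x)$ is the probability of reaching $Y$ before $X$ from $x$. The function $\Delta h$ vanishes off $X\cup Y$, and
$$\sum_{x\in X}\Delta h(x)=-\sum_{y\in Y}\Delta h(y)=\tfrac12\sum_{x,y}\hat q_{xy}(h(y)-h(x))^2=\operatorname{cap}(X,Y).\tag{3}$$

The *trace* on a set containing $X\cup Y$ records only the visits to that set. We measure its flows per step of the original chain. It has the same potential and capacity, so (2) and (3) apply to it.

### C. Networks

A *network* $G$ is a weighted undirected graph, and $G(A,B)$ is the total weight between $A$ and $B$. Flows in $G$ must respect the weights. A set is *$\mu$-connected* in $G$ if no cut of weight below $\mu$ splits it. We use three tools.

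*Splitting.* Mark $m$ vertices. Repeatedly split a piece along a cut of its induced subgraph that has weight below $\mu$ and separates two marked vertices. There are at most $m-1$ splits, so the weight between the final pieces is at most $\mu(m-1)$. The marked vertices of each piece are $\mu$-connected within it.

*Routing.* There is $\alpha=O(\log n)$, $\alpha\ge1$, with the following property. Given terminals in a network on at most $n$ vertices, we can pack weighted terminal-to-terminal paths within the edge weights so that:

- no path has a terminal in its interior;
- for each bipartition of the terminals, the paths joining the two sides weigh at least $1/\alpha$ times the minimum cut between the sides.

This follows from [10, Thm. 3.6]. That theorem gives, in randomized polynomial time, a network $H$ on the $m$ terminals that routes every terminal demand feasible in $G$. Conversely, every demand feasible in $H$ routes in $G$ with congestion $O(\log m)$. Apply it to each component after replacing every terminal by one leaf per incident edge. Then route the edges of $H$ in $G$ and scale down.

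*Low stretch* [11, Thm. 3.3]. A connected unweighted multigraph with $m\ge2$ edges has a spanning tree in which the distances between the ends of those edges sum to $O(m\log^3m)$. The tree can be found in polynomial time.

## III. Quantifying the State Budget

### A. Main Results

Throughout, $\varepsilon\in(0,1]$ and $L=\varepsilon^{-1}\log_2(2n)$.

**Theorem 1 (Sufficient Budget).** *There is an absolute constant $c$ such that every irreducible reversible MC $P$ has a lifting with at most $(2+\varepsilon)n$ states satisfying*
$$\mathcal K^{\rm lift}(P^{\rm lift})\le\mathcal K(P^{\rm lift})\le\frac{L^c}{n\pi_{\min}}\,\mathcal K_\infty(P).$$
*Its value of $\max_jt_j$ is at most $L^c$ times that of any lifting of $P$. For rational $P$, it can be found in randomized time polynomial in the input size and $1/\varepsilon$.*

**Theorem 2 (Insufficient Budget).** *For every $k\ge2$, the tower chain, which is symmetric and has $n=4k(k^5+1)$ nodes, satisfies*
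$$\mathcal K_{(2+1/k)n}(P)\ge\frac{k}{5000}\,\mathcal K_\infty(P).$$

**Theorem 3 (Hardness Below the Threshold).** *Fix a rational $b\in(1,2)$ and $\nu\in(0,1/2)$. It is NP-hard to approximate $\mathcal K_{bn}(P)$ within a factor $n^{1/2-\nu}$, even for symmetric $P$.*

Symmetric chains have $n\pi_{\min}=1$, so all three theorems apply to them.

### B. Capacity and Cut Bounds

A *corridor* is a path whose inner nodes have no other neighbors, apart from self-loops. The next lemma is proved in Appendix A. Part (a) refines [1, Lem. 4].

**Lemma 4.** *In any lifting:*

*(a) The mean time to reach $Y$ from stationarity is at least $\hat\pi(X)^2/(2\operatorname{cap}(X,Y))$.*

*(b) If $x\notin U$, then $\rho(r,x)\le1/\operatorname{cap}(U,x)+\max_{u\in U}\rho(r,u)$ for every state $r$.*

*(c) Suppose each edge of a corridor has flow $a$ in both directions, and $m\ge2$ of its inner nodes have a single state. Then the corridor is traversed at rate at most $a/(m-1)$ in each direction.*

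Let $\lambda(u,v)$ be the minimum of $Q(A,A^c)$ over sets $A$ containing $u$ but not $v$.

**Lemma 5.** *For any irreducible $P$, every lifting has $t_u+t_v\ge1/(4\lambda(u,v))$ for $u\ne v$. Moreover, some node $r$ satisfies*
$$n-1\le\Gamma:=\sum_{v\ne r}\frac{\pi_v}{\lambda(r,v)}\le8\,\mathcal K_\infty(P).$$

*Proof.* Apply Lemma 4(a) to both sides of a minimum cut and use $\pi(A)^2+\pi(A^c)^2\ge1/2$. This gives the first claim. Multiplying it by $\pi_u\pi_v/2$ and summing gives
$$\mathcal K^{\rm lift}\ge\frac18\sum_{u\ne v}\frac{\pi_u\pi_v}{\lambda(u,v)}.$$
Choose $r$ to minimize $\Gamma$. The bound $\Gamma\ge n-1$ follows from $\lambda(r,v)\le\pi_v$. ∎

### C. Tower Environment: Unlimited Budget

For each of the $M$ corridor positions, the floors and the stairs at that position form a spanning tree. Run a depth-first tour of each such tree at rate $a/M$. Give each step its own state, except that all tours share their initial state at the lowest hub. Divide each node's self-loop flow equally among the tours.

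This is a lifting. The tours have equal mean duration and start at total rate $a$, so that duration is $1/a$. Every node is reached by the end of the next tour. Hence
$$\mathcal K_\infty(P)\le2/a.\tag{4}$$

### D. Upper Bound in Theorem 1

The construction has three ingredients. The first organizes a network into a tree of blocks. The blocks are held together by a small set of vertices, and each tree edge lies in a cut that is small once large weights are capped. The proof is in Appendix B.

**Proposition 6 (Skeleton).** *For $\eta\in(0,1)$ there are $\delta\in(0,1)$ and $\xi\ge1$, with $1/\delta$ and $\xi$ at most $(\eta^{-1}\log_2 2n)^{O(1)}$, such that the following holds.*

*Let $G$ be a network on $n$ vertices $S\sqcup Z$, where $S$ is $\alpha$-connected in $G$ and $G(S,Z)\le\eta\delta n$. Then there are a partition of $S$ into blocks $T$, a vertex set $B_T$ (the support) for each block, and a spanning tree on the blocks made of edges of $G$ of weight at least $\delta/2$, such that:*

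*(i) Any $u,v\in T$ are $\delta/4$-connected in $G[B_T\cup\{u,v\}]$.*

*(ii) Every vertex lies in $O(\log n)$ supports, and only $O(\eta n\log^2n)$ vertices of $S$ lie in any.*

*(iii) The bipartition of $S$ defined by any tree edge extends to a cut of $G$ whose edges meeting $Z$ weigh at most $\xi$ in total, and whose other edges satisfy $\sum_e\min(G_e,\delta)\le\xi$.*

The second ingredient, proved in Appendix C, reaches many nodes with few flows.

**Lemma 7.** *Let $U,T$ be disjoint. Suppose each $t\in T$ can receive a flow of value $\mu$ from $U$ in $G[B\cup U\cup\{t\}]$. Then $T$ splits into $O(\log n)$ sets $T_1,T_2,\dots$ such that, for each $i$, one acyclic flow delivers at least $\mu/(2\alpha)$ to every vertex of $T_i$. Its sources lie in $U\cup T_{>i}$. The vertices it passes through lie in $B$ and are neither sources nor sinks.*

The third ingredient, proved in Appendix D, is the reason one extra state per node suffices. A one-way shortcut forces a return current through the original states. The lemma shows that this current visits any of its states that sits on a small cut.

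**Lemma 8.** *Let $v,b\in A$ and $u,w\notin A$. Suppose the flow across the boundary of $A$ consists of a symmetric part $\sigma$ and two arcs $v\to u$ and $w\to b$, each of rate $f$. If the crossing pairs satisfy $\sum_e\min(\sigma_e,f)\le mf$ for an integer $m\ge1$, then*
$$\operatorname{cap}(u,b)\ge f/(16m^2).$$

*Proof of Theorem 1.*

**Step 1: Weakly connected nodes.** Take $r$ from Lemma 5, and write $\lambda_v=\lambda(r,v)$, with $\lambda_r=\infty$. Let $\eta$ be a small constant times $\varepsilon/\log_2^4(2n)$, and let $\zeta=\eta\delta/\alpha$. Define
$$\frac1{\lambda_0}=\frac1{\zeta n}\sum_v\frac1{\lambda_v},\qquad Z=\{v:\lambda_v<\lambda_0\},$$
and let $S$ be the remaining nodes. Then $|Z|\le\zeta n$ and every $\lambda_v\ge\lambda_0/n$. So $Z$ is the union of $O(\log n)$ sets
$$Z_j=\{v:2^{-j}\lambda_0\le\lambda_v<2^{1-j}\lambda_0\},\qquad j\ge1.$$

Measure flows in units of $\lambda_0/\alpha$, and let $G$ be the network given by $Q$ without its loops. The set $S$ is $\alpha$-connected. A minimum cut between $z\in Z$ and $r$ weighs less than $\alpha$, so it has all of $S$ on the side of $r$. Thus $G(z,S)<\alpha$ and $G(S,Z)\le\eta\delta n$. Apply Proposition 6.

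**Step 2: The lifting.** Give every node a *base* state. To install an acyclic flow as a *layer*, create a new state at each node it passes through, and use base states at its sources and sinks. We install the following flows, together with their reverses, each as its own layer.

1. For each block $T$, take the flows of Lemma 7 from one vertex of $T$ to the others, with $B=B_T$ and $\mu=\delta/4$.
2. For each $Z_j$, take the flows of Lemma 7 with $U=S\cup Z_{<j}$, $B=Z_{\ge j}$ and $\mu=\alpha2^{-j}$.
3. Root the skeleton tree, and select at each non-leaf block the edge to a child with the most descendants. The selected edges form disjoint *heavy paths*. For each heavy path, list the distinct ends of its edges from the top as $p_0,\dots,p_\ell$. Take a flow of value $\delta/4$ from each $p_{i-1}$ to $p_i$, using the tree edge or property (i).

We make one exception in item 3. In the forward direction, each of $p_1,\dots,p_{\ell-1}$ is represented by one new state in place of its base state. The forward layers thus join into a one-way shortcut from $p_0$ to $p_\ell$.

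By (ii), each edge is used by $O(\log^2n)$ flows. Scale all layers by a factor $\gamma$ with $1/\gamma=O(\log^2n)$, so that together they use at most half of each entry of $Q$. Put the rest of $Q$, which is symmetric, on the base states. The result is a strongly connected circulation that projects to $Q$.

There are $n$ base states and at most $n$ new states at the $p_i$. The remaining states number
$$O(\log n)\sum_T|B_T|+O(\log^2n)\,|Z|=O(\eta n\log^4n)\le\varepsilon n .$$

**Step 3: The trace on the base.** A path through a layer is followed at a rate equal to the product of its edge flows divided by the throughputs of its inner states. The reversed path has the same rate in the reverse layer. Hence items 1 and 2 contribute symmetric flow to the trace. Each heavy path contributes the directed cycle
$$p_0\to p_\ell\to p_{\ell-1}\to\dots\to p_0$$
at rate $f=\gamma\delta/4$.

Consider an edge $uv$ of a heavy path, with $u$ on the parent side, and take its cut from (iii). The cycle of this path crosses the cut only by $v\to u$ and $p_0\to p_\ell$. No other cycle crosses it. No transition from item 1 crosses it either, since both ends lie in one block.

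Transitions from item 2 use only edges that meet $Z$. The symmetric crossing flow therefore satisfies $\sum_e\min(\sigma_e,f)\le2\xi$. Lemma 8 gives $\operatorname{cap}(u,p_\ell)\ge L^{-O(1)}$.

**Step 4: Commute times.** Return to the original units and identify nodes with their base states. Each of the following has $\rho$-diameter at most $L^{O(1)}/\lambda_0$:

- a block, by $O(\log n)$ applications of Lemma 4(b) to the flows of item 1;
- a tree edge, because half of its flow remains on the base;
- the union of the blocks of a heavy path, by Step 3.

Any path to the root of the tree contains at most $\log_2n$ unselected edges. Hence $\rho(r,v)\le L^{O(1)}/\lambda_0$ on $S$. Applying Lemma 4(b) to item 2, in increasing order of $j$, gives $\rho(r,v)\le2^jL^{O(1)}/\lambda_0$ on $Z_j$.

Now let $x$ be a new state over $v$. Let $U$ be the sources of its layer, treating a whole shortcut as one layer. Since the layer is acyclic, the chain visits $U$ between any two visits to $x$. So $\operatorname{cap}(U,x)\ge\hat\pi_x$. Layers for $Z_j$ have their new states over $Z_{\ge j}$. Lemma 4(b) therefore gives, for every state $x$ over $v$,
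$$\rho(r,x)\le\frac1{\hat\pi_x}+L^{O(1)}\Big(\frac1{\lambda_0}+\frac1{\lambda_v}\Big).$$

There are at most $3n\le6\Gamma$ states, so
$$\sum_x\hat\pi_x\rho(r,x)\le L^{O(1)}\Big(\Gamma+\frac1n\sum_v\frac1{\lambda_v}\Big).\tag{5}$$
The last average is at most $\Gamma/(n\pi_{\min})$. With (1) and Lemma 5, this proves the first claim.

Similarly,
$$t_j\le1+\sum_x\hat\pi_x\rho(r,x)+\rho(r,j)\le L^{O(1)}\max_v\frac1{\lambda_v}.$$
By Lemma 5, every lifting has $\max_jt_j\ge\frac18\max_v1/\lambda_v$. This proves the second claim.

The construction uses only flow and cut computations, the tools of Section II-C, and random trials. Each trial in the appendices succeeds with constant probability, and success can be checked. This gives the running time. ∎

If $P$ is not reversible, the flow $(Q+Q^\top)/2$ has the same stationary distribution and the same cuts as $Q$. By (5), its lifting meets the same bound relative to $\mathcal K_\infty(P)$. This is a valid patrol on an undirected environment, but it is not a lifting of $P$ itself.

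### E. Lower Bound in Theorem 2

*Proof of Theorem 2.* Fix a lifting of the tower with at most $(2+1/k)n$ states. By (4), it suffices to prove $\mathcal K^{\rm lift}\ge k/(2304a)$. We may assume $\mathcal K^{\rm lift}\le k/(288a)$. Call a node $j$ *slow* if $t_j>k^2/(288a)$. At most $n/k$ nodes are slow.

Measure rates in units of $a$. Each corridor is entered by stairs, and left by stairs, at rate at most $2/k^2$.

A *switch* at a corridor node is a pair of consecutive visits to it in different states, between which the patroller stays in the corridor. A corridor node with at most two states is *tied* if its switches have rate at least $1/k^2$, and *loose* otherwise.

**Step 1: Few nodes are loose.** In a given corridor, let $j$ be the farthest node from the hub that is not slow, if there is one. Let $v_1,\dots,v_m$ be the loose nodes from the hub up to $j$. We show that $m\le k^2$, and may assume $m\ge2$.

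Let $X$ contain the states outside the corridor and those over its nodes up to $v_1$. Let $Y$ contain the states over $v_m$ and beyond. Since $\hat\pi(X)\ge1/2$, Lemma 4(a) gives
$$\theta:=\operatorname{cap}(X,Y)\ge36/k^2.$$
Let $h$ be the potential. Let $F$ be the flow of the trace on $X$, $Y$ and the states over the $v_i$.

Fix $i<m$, and let $x$ and $y$ range over the states over $v_i$ and $v_{i+1}$, respectively. After a transition $x\to y$, follow the trajectory until it returns to $v_i$ or takes a stair. This segment ends with $y\to x$ unless it takes a stair or contains a switch at $v_i$ or $v_{i+1}$. The segments are disjoint, so $F_{xy}\le F_{yx}+4/k^2$.

Apply (2) to $X$ together with the states over $v_2,\dots,v_i$. Every transition leaving this set is some $x\to y$ or begins with a stair into the corridor. There are at most four pairs $(x,y)$, so
$$\theta\le\sum_{x,y}\big[F_{xy}h(y)-F_{yx}h(x)\big]+\frac2{k^2}\le\sum_{x,y}F_{xy}\big(h(y)-h(x)\big)+\frac{18}{k^2}.$$

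Since $\sum F_{xy}\le1$, Cauchy–Schwarz gives $\sum F_{xy}(h(y)-h(x))^2\ge\theta^2/4$. Summing over $i$ and using (3) yields $m\le1+8/\theta\le k^2$.

Counting the slow nodes as well, at most $2n/k$ nodes are loose. A node with one state is loose or a hub, so the budget allows at most $4n/k$ nodes with three or more states. Hence all but $6n/k\le25M$ corridor nodes are tied.

**Step 2: Tied nodes cannot remember the vertical direction.** Now let $X$ and $Y$ be the states on the lowest and highest $k$ floors, with capacity $\theta$ and potential $h$. For a corridor $\Lambda$ on the $2k$ middle floors, put
$$\mathcal E_\Lambda=\sum_{x\text{ over }\Lambda}\ \sum_y\hat q_{xy}(h(y)-h(x))^2.$$
By (3), these $2k^3$ numbers sum to at most $2\theta$.

Let $\omega_v$ be the difference between the largest and smallest values of $h$ over a node $v\in\Lambda$. From each visit to $v$, run the chain until it revisits $v$ or leaves $\Lambda$. Along these disjoint segments $h$ is a martingale, so the rate of squared total increments is at most $\mathcal E_\Lambda$. If $v$ is tied, this gives $\omega_v^2/k^2\le\mathcal E_\Lambda$.

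Let $h^+(v)$ and $h^-(v)$ be the mean values of $h$ on arrival at $v$ from below and from above. Apply (2) at each of the $2k+1$ gaps between floors that separate $X$ from $Y$. Summing gives
$$(2k+1)\theta=1+\frac1M\sum_v\big(h^+(v)-h^-(v)\big)\le26+\frac{k^3}{M}\sum_\Lambda k\sqrt{\mathcal E_\Lambda}\le26+2\sqrt{k\theta},$$
where $v$ ranges over the corridor nodes of the middle floors. Therefore $k\theta\le18$.

By Lemma 4(a), each node on the top $k$ floors has $t_j\ge1/(32\theta a)$. These nodes have total probability $1/4$, so $\mathcal K^{\rm lift}\ge k/(2304a)$. ∎

## IV. Choosing the Partition Below the Threshold

With fewer than $2n$ states, the designer may have to decide which corridors receive a direction bit. This choice encodes the Steiner tree problem.

*Proof of Theorem 3.* Given a connected graph with $m$ edges, a set of terminals and an integer $t\le m$, it is NP-hard to decide whether $t$ edges can connect the terminals [18]. We may assume $m$ is large. Put
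$$s=m^{\lceil7/\nu\rceil},\qquad n=s^2,\qquad\ell=\lfloor(b-1)n\rfloor-ts.$$

Replace each edge by a corridor with $s$ inner nodes. Join a new terminal to an old one by a long corridor with $\ell$ inner nodes. Divide the remaining $\Theta(n)$ nodes evenly among the terminals, and make each terminal with its share a clique. Give corridor edges flow $a=1/((m+3)n)$ and clique edges flow $a/n$. Add self-loops to make $\pi$ uniform. The budget allows exactly $\ell+ts$ extra states.

Suppose $t$ edges connect the terminals. Give the inner nodes of their corridors, and of the long corridor, one state per direction. Each such state, and the end of its one-way lane, is within commute time $1/a$ of the start of the lane.

A non-terminal clique node is left at rate $\Omega(a/m)$. By symmetry, the chain then reaches the terminal before returning with probability at least $1/2$. So all the states described so far are within $O(m/a)$ of one another. The other states have total probability $O(m/s)$ and are within $O(ms/a)$ of them. By (1), $\mathcal K_{bn}(P)=O(m^2/a)$.

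Suppose instead that $t$ edges do not suffice, and fix any lifting within the budget. Call a corridor *blocked* if at least $s/(m+2)$ of its inner nodes have a single state. If the long corridor and $t+1$ others were unblocked, more than $\ell+ts$ extra states would be in use. Hence the unblocked corridors fail to connect some two terminals.

Every passage between their cliques traverses a blocked corridor. By Lemma 4(c), the capacity between the cliques is $O(m^2a/s)$. Each clique has probability $\Omega(1/m)$, so Lemma 4(a) gives $\mathcal K^{\rm lift}=\Omega(s/(m^5a))$.

The ratio between the two cases is $\Omega(s/m^7)$, which exceeds $n^{1/2-\nu}$ for large $m$. ∎

## V. Conclusion

For reversible patrols with $\pi_{\min}=\Omega(1/n)$, the state budget has a threshold at $2n$. Any fixed fraction above it achieves the full benefit of lifting up to polylogarithmic factors, while $2n$ states can lose a polynomial factor.

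The exponent $c$ in Theorem 1 is large and we have not optimized it, so the guarantee is asymptotic. We do not know whether the factor $1/(n\pi_{\min})$ can be removed. It is also open whether a linear budget suffices for lifting non-reversible chains or in the presence of travel times.

## Appendix

### A. Proof of Lemma 4

(a) Let $\tau$ be the first positive time in $Y$. If the chain starts in $X$ and $\tau=s$, then a passage ends at time $s$. In stationarity this has probability at most $\operatorname{cap}(X,Y)$. Hence $\mathbb P(\tau>s)\ge\hat\pi(X)-s\operatorname{cap}(X,Y)$. Sum the positive parts over $s\ge0$.

(b) We may assume $x\ne r$. Let $g(u,x)$ be the expected number of visits to $x$ from $u$ before hitting $r$, divided by $\hat\pi_x$. Then $g(x,x)=\rho(r,x)$. Splitting at the first visit to $U$ gives
$$g(x,x)\le1/\operatorname{cap}(U,x)+\max_{u\in U}g(u,x).$$
If $g^*$ is the same function for the time-reversed chain, then $g(u,x)=g^*(x,u)\le g^*(u,u)=\rho(r,u)$.

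(c) The net flow along the corridor is zero. So the in-corridor passages between consecutive single-state nodes have the same rate $F_i\le a$ in both directions. Between the first and last of these nodes, the successive visits to them form a birth-and-death chain with conductances $F_i$. Its traversal rate is $(\sum_i1/F_i)^{-1}\le a/(m-1)$. ∎

### B. Proof of Proposition 6

Set
$$\beta=\eta/16,\qquad J=\lceil2\eta^{-1}\ln(8n^2)\rceil,\qquad\delta=\beta/(8J^2).$$
Apply Routing to the edges that meet $Z$, with terminals $S$. Let $H_Z$ be the network on $S$ that records the path weights, and let $H=G[S]+H_Z$. Every cut of $H$ weighs at least $1$. Let $\bar H$ be $H$ with the weight of each pair capped at $\delta$.

**Cores and halos.** We grow a *core* $C\subseteq S$. Initially it consists of the at most $2\eta n$ vertices with $G(v,Z)>\delta/2$.

The *classes* are the maximal subsets of $C$ that are $\delta$-connected in $\bar H[C]$. A *unit* is a class or a single vertex of $S\setminus C$. Two units are *linked* if the $\bar H$-weight between them is at least $\delta$. Two classes are never linked. Adding a link-connected set of units to $C$ puts them all in one class.

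A cut of $\bar H[C]$ of weight below $\delta$ splits no class. Applying Splitting to contracted classes therefore shows that the weight among any $j$ classes is at most $\delta(j-1)$.

Call $v\notin C$ *scattered* if it is linked to two classes, or if it has weight at least $3\delta$ to $C$ outside the class to which it has most weight. To *close* $C$, add scattered vertices one at a time until none remain.

Closing is cheap. Let $W$ be the total weight between distinct classes, and put
$$\Psi=2\delta\cdot\#\{\text{classes}\}-W\ge0.$$
When a vertex $v$ is added, each resulting merger of $j$ old classes lowers $\Psi$ by at least $\delta(j-1)$. The vertex itself contributes $2\delta$ if it forms a new class, minus its weight to classes other than its own. So every addition raises $\Psi$ by at most $2\delta$.

A scattered vertex has weight at least $2\delta$ to $C$, so its own contribution is at most $0$. If it causes no merger, it is not linked to two classes, and its contribution is at most $-\delta$. Either way $\Psi$ falls by at least $\delta$. Over the whole process, closing thus adds at most twice as many vertices as all other additions together.

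For a closed core, a *halo* is a class together with the single vertices linked to it, or a single vertex outside $C$ linked to no class. The halos partition $S$. Passing to a larger closed core only merges them.

**Claim 1.** *Let $C$ be closed. If units $x,y$ are joined by a flow of value $8\delta$ that passes only through classes, in $\bar H$ with the units contracted, then they lie in one halo.*

If both are vertices outside $C$, discard the direct edge, losing at most $\delta$. If $x$ is outside $C$, let $D_x$ be the class to which it has most weight. Discard the paths whose first step is not into $D_x$, losing less than $3\delta$. If $x$ is a class, put $D_x=x$. Do the same at $y$.

A flow of at least $\delta$ remains. So $x$ equals or is linked to $D_x$, and likewise for $y$. The remaining flow also makes $D_x\cup D_y$ $\delta$-connected in $\bar H[C]$. Hence $D_x=D_y$, which proves the claim.

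**Claim 2 (one round).** *Partition the units into $m$ parts. Suppose each part is covered by a walk along links, and the walks have at most $2n$ terms in total. By adding $O(\eta n\log n)$ vertices to $C$ and closing, we can ensure that the edges between parts that meet no common halo have $\bar H$-weight at most $m/4$.*

Choose a set $A$ of parts, each independently with probability $\eta$, and add their walks to $C$. Also bisect every walk recursively, down to single terms. Add each resulting interval to $C$ independently with probability $\eta$. By Markov's inequality, $O(\eta n\log n)$ vertices are added with probability at least $3/4$.

Let $\Pi$ be $\bar H$ with the parts contracted. Call a pair of parts $\{i,j\}$ *good* if it is $\beta$-connected in $\Pi[A\cup\{i,j\}]$, and *bad* otherwise. This does not depend on whether $i$ and $j$ belong to $A$.

By Splitting, the bad pairs inside $A$ weigh at most $\beta|A|$. Taking expectations,
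$$\eta^2\,\mathbb E[\text{weight of all bad pairs}]\le\beta\eta m .$$
So the bad pairs weigh at most $m/4$ with probability at least $3/4$.

Next consider any measure of mass $\mu$ on the units of a part, placed at their first positions in its walk. Suppose no position has mass at least $\mu/J$. Then there are more than $J$ maximal intervals of mass below $\mu/J$. Their parents give at least $J/2$ distinct intervals of mass at least $\mu/J$. One of these is added, except with probability $e^{-\eta J/2}\le1/(8n^2)$. So, up to that failure probability, some new unit carries mass at least $\mu/J$ in all cases.

Given $A$, fix for each good pair a flow of value $\beta$ in $\Pi[A\cup\{i,j\}]$, decomposed into paths made of edges of $\bar H$. Apply the previous paragraph to the starting points of the paths. Then apply it to the end points of the paths retained; the two parts use independent coins.

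This leaves a flow of value $\beta/J^2=8\delta$ between two new units that meet parts $i$ and $j$, unless these units coincide. Each intermediate part lies inside a class. After closing, Claim 1 shows that $i$ and $j$ meet a common halo.

This fails for some good pair with probability at most $1/8$. The round therefore succeeds with probability at least $3/8$, which proves the claim.

**Connecting the halos.** Apply Claim 2 with the components of the link graph as parts, using depth-first walks. Afterwards the edges between different components weigh at most $m/4$. None of them is capped, and every cut of $H$ weighs at least $1$. So the number of components at least halves. After $O(\log n)$ rounds the link graph is connected.

Now perform one round for each $\ell=1,2,4,\dots$ up to $2n$. Cut a depth-first walk of the current link graph into at most $4n/\ell$ stretches of at most $\ell$ terms. Assign each unit to the first stretch that visits it.

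Let $d(e)$ be the distance between the ends of $e$ in the final graph of halos and links. The round for $\ell$ ensures that the edges with $d(e)>2\ell-2$ have $\bar H$-weight at most $n/\ell$. Therefore
$$\sum_e\bar H_e\,d(e)=O(n\log n),\tag{6}$$
and at most $n/\delta$ links join different halos. The core now has size $O(\eta n\log^2n)$.

A vertex outside $C$ has $H_Z$-degree at most $\delta/2$. Every link therefore has weight at least $\delta/2$ in $G$ itself. A link between different halos is a single edge between two vertices outside $C$.

**Supports.** Each class is $\delta$-connected in $G[C\cup Z]$. We partition $C$ into *groups*, each contained in a support $B\subseteq C\cup Z$ and $\delta/4$-connected in $G[B]$. Start with singletons, each its own support. Call a group *open* if it is not a union of classes.

While there are $m>0$ open groups, contract and mark them in $G[C\cup Z]$, and apply Splitting with threshold $\delta/4$. A piece containing just one open group splits a class, so its boundary weighs at least $\delta$. The boundaries of all pieces sum to at most $\delta m/2$. Hence at most $m/2$ open groups are alone in their pieces.

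Merge the open groups within each piece. The new support is the union of their supports and the piece. A cut of weight below $\delta/4$ in the new support splits none of the old groups. It therefore induces a cut of the contracted piece and cannot separate them.

At most $3m/4$ open groups remain, and each vertex has entered at most one further support. The process ends after $O(\log n)$ iterations.

Unite the halos of the classes of each group into a provisional block. Each remaining halo is a single vertex, and forms a provisional block with empty support. Property (i) holds because every vertex of such a block that is outside the group has $G$-weight at least $\delta/2$ to the group.

**The tree.** Route each edge of $\bar H$ along a shortest path of halos. Give each link between different provisional blocks multiplicity $1+\lfloor\text{weight routed over it}\rfloor$. By (6), this connected multigraph has $O(\delta^{-1}n\log n)$ edges. Take a low-stretch spanning tree of it.

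The $\bar H$-weights of the cuts defined by the tree edges sum to $\sum_e\bar H_e\,d_{\rm tree}(e)$. By the triangle inequality, this is at most the total stretch of the multigraph, which is $n(\eta^{-1}\log_2 2n)^{O(1)}$. So all but $\eta n$ tree edges define cuts of $\bar H$-weight at most some $\xi_0=(\eta^{-1}\log_2 2n)^{O(1)}$.

Contract each exceptional tree edge, merging the two blocks and their supports and adding the ends of the edge to the support. Properties (i) and (ii) hold for the resulting blocks, and the remaining cuts are unchanged.

It remains to check (iii). Every pair crossing one of these cuts has $H_Z\le\bar H$. Indeed, if $H\ge\delta$ on the pair, its ends cannot both be in $C$, so $H_Z\le\delta/2$. By Routing, the cut extends to $Z$ with weight at most $\alpha\xi_0$ on the edges that meet $Z$. Its other edges satisfy $\min(G_e,\delta)\le\bar H_e$. Take $\xi=\alpha\xi_0$. ∎

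### C. Proof of Lemma 7

Apply Routing in $G[B\cup U\cup T]$ with terminals $U\cup T$. Paths of total weight at least $\mu/\alpha$ end at each $t\in T$.

Mark each vertex of $T$ independently with probability $1/2$. Let $T_1$ consist of the marked vertices with at least half of their path weight going to unmarked terminals. Each vertex lies in $T_1$ with probability at least $1/4$, so $|T_1|\ge|T|/8$ with constant probability.

Sum the paths from unmarked terminals to $T_1$ and cancel cycles. This is the first flow. The hypothesis still holds for $T\setminus T_1$, so we can repeat until $T$ is exhausted. ∎

### D. Proof of Lemma 8

Scale so that $f=1$, and suppose $\theta=\operatorname{cap}(u,b)<1/(16m^2)$. Let $h$ be the potential with $h(u)=1$ and $h(b)=0$.

For $s\in[0,1]$, put $\psi=(h-s)_+$. By Jensen's inequality and $\psi(b)=0$, we have $\Delta\psi\ge0$ except at $u$. There $\Delta\psi(u)\ge\Delta h(u)=-\theta$. Since $\Delta\psi$ sums to zero,
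$$\Big|\sum_{x\in A}\Delta\psi(x)\Big|\le\theta.\tag{7}$$

Divide $[0,1]$ into $4m$ equal windows. At most $m$ crossing pairs have $\sigma_e\ge1$. By (3), $h$ changes by at most $\sqrt\theta<1/(4m)$ across each of them, so each overlaps at most two windows. Choose $2m$ windows that none of them overlaps.

Let $g(x)$ be the length of the part of $[0,h(x)]$ inside the chosen windows. Then $g(u)=1/2$ and $g(b)=0$. The function $g$ is constant across the pairs with $\sigma_e\ge1$. It is also a signed sum of $4m$ functions of the form $\psi$.

The other crossing pairs have total weight at most $m$, and $g$ changes across them by no more than $h$ does. Combining (2), (3), (7) and Cauchy–Schwarz gives
$$\frac12=g(u)-g(b)\le4m\theta+\sum_{xy:\ \sigma_{xy}<1}\sigma_{xy}\,|h(y)-h(x)|\le4m\theta+\sqrt{m\theta}<\frac12,$$
a contradiction. ∎
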